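# De-anonymization of Heterogeneous Random Graphs in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** An attacker often wants to re-identify only some users of an anonymized social network. We study this task on two independent subsamples of an $n$-vertex Chung–Lu graph with power-law exponent $2<\beta<3$. Bringmann, Friedrich and Krohmer match an asymptotically optimal fraction of the vertices without errors, using $n^\varepsilon$ seeds and quasilinear time. We obtain the same guarantee without seeds and without reading the graphs. For constant model parameters, $k$ random targets are processed in time $k(n/k)^{1/(5-\beta)}$, up to polylogarithmic factors. For one target this is polynomially below $\sqrt n$. We prove a matching lower bound for every $k$ when the adjacency lists are unsorted. If adjacency tests are also allowed, the optimal exponent for one target drops to $\max\{1/3,(\beta-2)/(\beta-1)\}$.

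**Keywords** Social networks · Sublinear algorithms · Network privacy

## 1 Introduction

Suppose that an attacker knows a few accounts in a social network $G_1$ and wants to find the same people in an anonymized network $G_2$. Neither network can be downloaded, but both can be browsed one link at a time. A provider might hope that this restriction protects its users, since the known algorithms for reconciling scale-free networks process both graphs in full. We determine how much browsing such an attack needs.

### 1.1 Model

We use the model of Bringmann, Friedrich and Krohmer [4]. The underlying network $G$ is a Chung–Lu graph with $n$ vertices, exponent $2<\beta<3$ and average degree $\Theta(\delta)$. For $i=1,2$, the graph $G_i$ keeps each vertex with probability $\sigma_i$ and each remaining edge with probability $\rho_i$. Its vertices are then relabeled at random. Vertices present in both graphs are *identifiable*. We write
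$$\tau:=\rho_1\rho_2\sigma_1\sigma_2,\qquad \lambda:=\tau\delta .$$
A *probe* returns the degree of a vertex or one entry of its adjacency list. A *query* names a vertex of $G_1$ and asks for its copy in $G_2$. The algorithm may answer "unknown".

### 1.2 Theoretical Results

The main theorem of [4] matches a fraction $1-\exp(-\Omega(\lambda))$ of the identifiable vertices without errors. It needs $n^\varepsilon$ seeds and time $O(\delta n\log n/\min\{\rho_1,\rho_2\}^{O(1/\varepsilon)})$. The fraction is shown there to be optimal up to the constant in the exponent. We attain it locally.

**Theorem 1** *Let $\delta\le n^{o(1)}$, let $\lambda$ be at least a sufficiently large constant depending on $\beta$, and let $1\le Q\le n^{1/(5-\beta)}$. There is an algorithm without seeds that has the following properties with high probability, where $\Gamma=(\delta\log n)^{O(1)}\tau^{-O(\log\log n)}$.*

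1. *After preprocessing in time $\Gamma n/Q^{4-\beta}$, it answers any query $v$ in time $\Gamma\cdot(Q+\deg_1(v))$.*
2. *It makes no wrong identification.*
3. *It returns the copy of every queried vertex in a set $V^*$ that contains a fraction $1-\exp(-\Omega(\lambda))$ of the identifiable vertices.*

The factor $\Gamma$ is polylogarithmic for constant parameters, and it is $n^{o(1)}$ whenever $\tau\ge n^{-o(1/\log\log n)}$. With $Q=(n/k)^{1/(5-\beta)}$, the total time for $k$ uniformly random targets, averaged over the targets, is
$$\Gamma\cdot k\,(n/k)^{1/(5-\beta)} .$$
For constant parameters this is quasilinear at $k=n$ and polynomially sublinear for $k\le n^{1-\Omega(1)}$. The whole curve is optimal.

**Theorem 2** *Fix $\delta>0$, $\rho_i,\sigma_i\in(0,1]$ and $\varepsilon<2(3-\beta)/(5-\beta)$, and let the adjacency lists be in independent random order. For any $1\le k\le n$, an algorithm with at most $k(n/k)^{1/(5-\beta)}/\log^{34}n$ probes finds the copies of $o(k)$ out of $k$ random targets in expectation. This holds even if it may err and is given the $n^\varepsilon$ identifiable vertices of highest weight as seeds.*

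Theorem 1 holds for every order of the lists. Sorted lists, as in [4], also support *adjacency tests* by binary search. Such tests change the exponent. Let
$$\xi:=\max\Big\{\frac13,\frac{\beta-2}{\beta-1}\Big\}<\frac1{5-\beta}<\frac12 .$$
The first inequality uses $(\beta-1)-(\beta-2)(5-\beta)=(3-\beta)^2>0$.

**Theorem 3** *Fix all parameters, with $\lambda$ sufficiently large, and allow adjacency tests. For every $\eta>0$, properties 2 and 3 of Theorem 1 can be achieved without seeds, with preprocessing time $O(n^{\xi+\eta})$ and query time $(n^{\xi}+\deg_1(v))\log^{O(1)}n$. Conversely, on lists in random order, a seedless algorithm with $n^\xi/\log^{12}n$ probes and tests finds the copy of a random target with probability $o(1)$.*

For example, at $\beta=5/2$ one user costs about $n^{2/5}$ probes, or about $n^{1/3}$ with adjacency tests.

### 1.3 Seeds

Korula and Lattanzi [13] analyze seeded matching on preferential attachment graphs. On Chung–Lu graphs, $n^\varepsilon$ high-degree seeds suffice [4, 7]. Yu, Xu and Lin [20] match a constant fraction of the vertices from polylogarithmically many random seeds when the maximum degree is $\Theta(\sqrt n)$. All these algorithms take at least linear time. Theorems 1 and 2 show that, for small $\varepsilon$, the seeds of [4] save at most a polylogarithmic factor.

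### 1.4 Algorithm Description

A vertex of suitable polylogarithmic degree can be recognized from the degrees of its neighbors. This lets us carry an identification along an edge that is present in both graphs. We find one matched pair near a hub and move it by a random walk, which produces almost uniform matched pairs called *anchors*.

A query climbs in $G_1$ to a vertex of degree about $Q$. Close to this vertex lie about $Q^{3-\beta}$ others of similar degree, and together they have about $Q^{4-\beta}$ neighbors. Hence $n/Q^{4-\beta}$ anchors suffice to hit one of these neighbors. We detect the hit from the side of the anchor and carry the identification back to the query.

### 1.5 Related Work

Structural de-anonymization was demonstrated by Narayanan and Shmatikov [15]. Recent seedless results include degree-profile matching of inhomogeneous graphs with degrees $\Omega(\log^2n)$ [10], information-theoretic thresholds for Chung–Lu graphs [18], and near-quadratic algorithms for Erdős–Rényi graphs [6]. We know of no earlier sublinear-time algorithm or probe lower bound for the model of [4]. Our query formulation follows local computation algorithms [16].

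Several ingredients are borrowed. Weight layers estimated from degrees appear in [4, 7, 20]. Matching hubs by degree, and other vertices by adjacency to hubs, goes back to [2, 9]. Our fingerprints are a form of degree profiles [11]. The rule for the lowest degrees is percolation matching [19], used with threshold three in [20]. Doubly exponential climbing comes from the study of distances [8].

Searches that meet in the middle or in a preprocessed core are used to find paths within one graph [1, 3, 5], and the exponent $(\beta-2)/(\beta-1)$ occurs in [5]. Our lower bound builds on collision arguments [1, 12] and on switchings [14].

### 1.6 Organization

Section 2 fixes notation, and Sect. 3 constructs the fingerprints. Section 4 proves Theorem 1. Section 5 treats adjacency tests, and Sect. 6 proves the lower bounds.

## 2 Preliminaries

An event holds *w.h.p.* if it fails with probability $n^{-\Omega(1)}$. It holds *w.o.p.* (with overwhelming probability) if it fails with probability $\exp(-\Omega(\log^2n))$. We take union bounds over $\exp(o(\log^2n))$ events of the second kind without comment. Logarithms are natural and $n$ is large. We put
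$$\theta:=\beta-2,\qquad \alpha:=\frac1{1+\theta},\qquad \Lambda:=\delta\log^2n,$$
and $\tilde O$ hides factors $\Lambda^{O(1)}$. Note that $1/\tau\le\delta\le\Lambda=n^{o(1)}$ when $\lambda\ge1$. Up to Sect. 4, hidden constants depend only on $\beta$ and on a fixed $\eta>0$ with $\xi+\eta<1/(5-\beta)$.

### 2.1 Graph Model

Vertex $v\in\{1,\dots,n\}$ has weight $w_v=\delta x_v$, where $x_v:=(n/v)^\alpha$. Let $W:=\sum_vw_v=\Theta(\delta n)$. Each pair $uv$ is an edge of $G$ independently with probability $p_{uv}=\min\{1,w_uw_v/W\}$. Thus $p_{uv}\le\delta x_ux_v/n$, and $p_{uv}=\Theta(\delta x_ux_v/n)$ if $\delta x_ux_v\le n$.

### 2.2 De-anonymization

We write $G_i=(V_i,E_i)$, with neighborhoods $N_i$ and degrees $\deg_i$. The *common graph* $G_\cap$ has vertex set $V_\cap=V_1\cap V_2$ and edge set $E_\cap=E_1\cap E_2$. The algorithm knows the model parameters and sees $G_i$ under a uniformly random labeling by $1,\dots,|V_i|$. The analysis uses the true names. A vertex is *matched* once its two labels have been correctly paired.

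### 2.3 Chernoff Bound

**Lemma 1** *If $X$ is a sum of independent $[0,1]$-valued variables and has mean $\mu$, then $\Pr[|X-\mu|\ge s]\le2\exp(-s^2/(2\mu+s))$.*

In particular, w.o.p. $|X-\mu|\le\sqrt\mu\log n+\log^2n$ and $X\le2\mu+\log^2n$. If $\mu=\Omega(\log^2n)$, then w.o.p. $X=\Theta(\mu)$.

### 2.4 Expected Degrees in Layers

Define
$$L(x):=\{v: x\le x_v<2x\},\qquad L^+(x):=\{v:x/4\le x_v\le8x\}.$$
For $1\le x\le n^\alpha/\Lambda^3$ we have $|L(x)|=(1\pm o(1))(1-2^{-1-\theta})nx^{-1-\theta}$ and $|L^+(x)|=O(|L(x)|)$. W.o.p., in every layer that we use, the fractions of vertices in $V_i$ and in $V_\cap$ are $(1\pm o(1))\sigma_i$ and $(1\pm o(1))\sigma_1\sigma_2$. Outside Lemma 2 and Sect. 6 we condition on such sets $V_1,V_2$.

If $\delta x_vx=o(n)$, the expected number of neighbors of $v$ is then
$$O(\delta x_vx^{-\theta})\ \text{ in }L^+(x),\qquad \Omega(\lambda x_vx^{-\theta})\ \text{ in }L(x).\tag{1}$$
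The upper bound holds in $G$. The lower bound holds in each of $G_1,G_2,G_\cap$ that contains $v$.

In the upper bounds we never condition on degrees. Probabilities over the graph are computed for sets defined by true weights, and the resulting events are intersected afterwards.

## 3 Estimating Weights and Fingerprints

For $v\in V_i$ let $\hat x_i(v):=\deg_i(v)/(\rho_i\sigma_i\delta)$, which costs one probe. Its mean is $\mu_v:=\delta^{-1}\sum_{u\ne v}p_{uv}\le x_v$.

**Lemma 2** *Uniformly in $v$ we have $\mu_v=(1-o(1))x_v$. Distinct $u,v\in L^+(x)$ satisfy $|\mu_u-\mu_v|=\Omega(x^{2+\theta}/n)$. W.o.p., $|\hat x_i(v)-\mu_v|\le\sqrt{x_v}\log n+\log^2n$ for all $v\in V_i$.*

*Proof* The sum defining $\delta\mu_v$ differs from $\sum_uw_uw_v/W=w_v$ only at $u=v$ and at vertices with $x_u\ge n^{1-\alpha}/\delta$. These have total weight $o(W)$, which gives the first claim.

For $u<v$, all terms of $\delta(\mu_u-\mu_v)=\sum_{z\ne u,v}(p_{uz}-p_{vz})$ are nonnegative. Those with $z>n/2$ contribute $\Omega(\delta(x_u-x_v))$. Moreover, $x_u-x_v\ge\alpha x_v/v=\alpha x_v^{2+\theta}/n$.

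Finally, given $v\in V_i$, the degree $\deg_i(v)$ is a sum of independent indicators with means $\rho_i\sigma_ip_{uv}$. Apply Lemma 1 and use $\rho_i\sigma_i\delta\ge1$. □

Let $\hat L_i(x):=\{v\in V_i:x/2\le\hat x_i(v)\le4x\}$. For $x\ge\log^3n$, Lemma 2 gives
$$L(x)\cap V_i\subseteq\hat L_i(x)\subseteq L^+(x).$$
We set
$$f:=\Lambda^a,\qquad b:=\Lambda f^\theta,\qquad \Delta:=\lceil\Lambda b\rceil,\qquad r:=3\lceil12\log n/\log f\rceil .$$
The constant $a\ge25$ is so large that $b^{1-\theta}\ge\Lambda^3$, $f\ge\Lambda b$ and $72/a<\eta$.

The vertices of $B:=\hat L_1(b)$ are the *base vertices*. A vertex is *small in $G_i$* if $\hat x_i(v)\le16b$. In that case $x_v\le32b$ and $\deg_i(v)\le\Delta$. A vertex with $x_v\le8b$ is small in each graph that contains it.

Divide the real line into *cells* of length $\Lambda\sqrt f$. The *fingerprint* $F_i(v)$ is the set of cells that contain $\hat x_i(z)$ for some $z\in N_i(v)\cap\hat L_i(f)$. For a small vertex it is computed in time $\tilde O(1)$.

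**Lemma 3** *W.h.p. all fingerprints of small vertices have size at most $\Lambda^2$, and for all $u\in B$ and all $v$ small in $G_2$,*
$$|F_1(u)\cap F_2(v)|\ge r\iff u=v .$$

*Proof* We consider all vertices with $x_v\le32b$. They lie outside $L^+(f)$ and, by (1), expect $O(\delta\Lambda)=o(\Lambda^2)$ neighbors there. This gives the size bound.

The estimates in $L^+(f)$ have error at most $3\sqrt f\log n$, which is less than one cell. For a cell $c$, let $Z_c$ consist of the $z\in L^+(f)$ with $\mu_z$ in $c$ or in an adjacent cell. Lemma 2 gives $|Z_c|=O(\Lambda\sqrt f\,nf^{-2-\theta})$. So each vertex under consideration expects at most $q=O(\Lambda^3/\sqrt f)$ neighbors in $Z_c$. At most $\sqrt f$ of the sets $Z_c$ are nonempty.

Suppose that $u\ne v$ share $r$ cells. Then $r/3$ of these cells have pairwise disjoint sets $Z_c$, and both $u$ and $v$ have a $G$-neighbor in each of these sets. For fixed cells these events are independent. Hence the probability that such cells exist is at most
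$$(\sqrt f\,q^2)^{r/3}\le f^{-r/12}\le n^{-3}.$$
A union bound covers all pairs.

Now let $u\in L^+(b)\cap V_\cap$. Call $z\in L(f)$ *safe* if $\mu_z$ is farther than $3\sqrt f\log n$ from all cell boundaries. By Lemma 2, the fraction of unsafe vertices is $O(\log n/\Lambda)=o(\sigma_1\sigma_2)$. Thus $u$ expects $\Omega(\lambda bf^{-\theta})=\Omega(\Lambda)$ safe neighbors in $G_\cap$, and at most $q=o(1)$ of them per cell. Different cells are independent, so w.o.p. these neighbors occupy $\Omega(\Lambda)\ge r$ cells. Each such cell belongs to both fingerprints. □

We record one more consequence of Lemma 1. W.o.p., for all $v\ne v'$,
$$|N_G(v)\cap N_G(v')\cap L^+(b)|\le x_vx_{v'}\,n^{-1+o(1)}+\log^2n.\tag{2}$$

## 4 Matching Phase

Claims about procedures in this section and the next refer to instances that satisfy Lemma 3 and the w.o.p. properties derived along the way.

### 4.1 Lifting an Edge

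Let $u$ be matched and let $v\in N_1(u)$. To *lift* the edge $uv$ means to match $v$ if $uv\in E_\cap$, and to report failure otherwise. A walk is lifted edge by edge.

**Lemma 4** *Suppose that $v\in B$, or that $u\in B$ and $\hat x_1(v)>4b$. Then w.o.p. $uv$ can be lifted in time $\tilde O(x_u+x_v)$.*

*Proof* If $v\in B$, compare its fingerprint with those of all small vertices in $N_2(u)$.

In the other case, consider the $\tilde O(1)$ candidates $v'\in N_2(u)$ with $\hat x_2(v')\le2\hat x_1(v)$. The vertex $v$ is a candidate exactly if $uv\in E_\cap$. Let $\varphi(v')$ be the fraction of $N_1(v)\cap B$ that lies in $N_2(v')$. By (1) and Lemma 1, the size of $N_1(v)\cap B$ is $O(\delta x_vb^{-\theta})$ and also $\Omega(x_vb^{-\theta})=\Omega(\Lambda^3)$.

If $v'=v$, then (1) gives $\varphi(v')=\Omega(\tau)\ge2/\Lambda$. If $v'\ne v$, then (2) and $x_{v'}\le n^\alpha$ give $\varphi(v')\le1/(2\Lambda)$.

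Sample $\lceil\Lambda^2\rceil$ vertices from $N_1(v)\cap B$. For each of them, decide membership in $N_2(v')$ by comparing fingerprints with all small vertices of that list. This takes time $\tilde O(x_v)$. Accept $v'$ if the observed fraction exceeds $1/\Lambda$. By Lemma 1, the decision is correct w.o.p. □

### 4.2 Anchors

Let $H:=\min\{n^{2/3},n^\alpha/\Lambda^3\}$.

**Lemma 5** *In time $O(n^{\xi+\eta})$ we can w.o.p. match a set $\mathcal H$ with $L(H)\cap V_\cap\subseteq\mathcal H\subseteq L^+(H)$, as well as one base vertex.*

*Proof* In each graph, sample $\lceil(n/H)\log^2n\rceil$ uniform vertices and read the lists of the small ones. Every vertex of $L(H)\cap V_i$ has $\Omega(H)$ neighbors in $L(1)$, so w.o.p. it is seen.

Pair a seen $u\in\hat L_1(H)$ with a seen $v\in\hat L_2(H)$ if their estimates differ by at most $6\sqrt H\log n$. This can be done by sorting. For both possible values of $H$ we have $H^{2+\theta}/n\ge\sqrt H\,n^{\Omega(1)}$. By Lemma 2, the rule therefore pairs $u$ and $v$ exactly if $u=v$. This yields $\mathcal H$, which is nonempty by Sect. 2.4.

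Take any $h\in\mathcal H$. It has degree $O(\delta H)$ in both graphs, and in $G_\cap$ it has $\Omega(Hb^{-\theta})$ neighbors in $L(b)$. Draw $\lceil\Lambda b\sqrt H\rceil$ random entries from each of its two lists. Until $\sqrt H$ of these neighbors have appeared in $G_1$, each draw finds a new one with probability $\Omega(1/(\delta b^\theta))$. So w.o.p. $\sqrt H$ of them appear. Each draw in $G_2$ hits one of those with probability $\Omega(1/(\delta\sqrt H))$. Hence w.o.p. some base vertex is drawn in both graphs.

To find such a vertex, list all $r$-subsets of the fingerprints of the drawn base vertices of $G_1$ and the drawn small vertices of $G_2$, and sort them. By Lemma 3, some subset occurs on both sides, and any such subset gives a correct pair. Each fingerprint has at most $\Lambda^{2r}\le\Lambda^6n^{72/a}$ subsets of size $r$. The total time is $\tilde O(n/H+\sqrt H\,n^{72/a})=O(n^{\xi+\eta})$. □

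We use the following theorem of Sinclair and Jerrum [17]. A reversible Markov chain with holding probabilities at least $1/2$, stationary distribution $\pi$ and conductance $\Phi$ satisfies
$$|P^s(u,v)/\pi(v)-1|\le(1-\Phi^2/2)^s/\min_z\pi(z).$$

**Lemma 6** *Given one matched base vertex, we can generate independent matched vertices of $B\cap V_\cap$, called anchors, in time $\tilde O(1)$ each. Every vertex of $B\cap V_\cap$ is generated with probability between $1/(2n)$ and $\tilde O(1/n)$.*

*Proof* Let $K:=G_\cap[B\cap V_\cap]$ and $C:=L(b)\cap V_\cap$. A set $S\subseteq C$ with $|S|\le|C|/2$ expects $\Omega(|S|\lambda b^{1-\theta})=\Omega(|S|\Lambda^3)$ edges of $E_\cap$ to $C\setminus S$. By Lemma 1 and a union bound over at most $n^{|S|}$ sets of each size, w.o.p. every such $S$ has at least $|S|$ of these edges. By (1), w.o.p. every vertex of $L^+(b)\cap V_\cap$ has a $G_\cap$-neighbor in $C$.

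Consider a cut of $K$ with $e$ edges, and let $S$ be a side with $|S\cap C|\le|C|/2$. Then $|S\cap C|\le e$. Every vertex of $S\setminus C$ has a neighbor in $S\cap C$ or lies on a cut edge. Degrees in $K$ are at most $\Delta$, so $|S|\le(\Delta+2)e$.

The walk that follows each incident edge of $K$ with probability $1/(2\Delta)$, and otherwise stays, therefore has conductance at least $1/(2\Delta(\Delta+2))$. Its stationary distribution is uniform. After $\tilde O(1)$ steps, all probabilities are within a factor two of $1/|K|$, where $n/\tilde O(1)\le|K|\le n$. Each step is simulated by one lift in time $\tilde O(1)$. □

### 4.3 The Algorithm

Increasing $Q$ by a factor $\tilde O(1)$ if necessary, assume $Q\ge10^4(\Lambda b)^{1/\theta}$. We use two sequences of scales.

The first leads from $b$ to $Q$. Put $s_0:=b$, and put $s_{j+1}:=(\Lambda s_j)^{1/\theta}$ as long as this is at most $Q/10^4$. Then append $s_{m-1}:=Q/100$ and $s_m:=Q$. We have $m=O(\log\log n)$ and
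$$100s_j\le s_{j+1}\le100(\Lambda s_j)^{1/\theta}.$$

The second leads from $1$ to $b$. Put $g_1:=1$, and put $g_{j+1}:=(\sqrt\lambda\,g_j)^{1/\theta}$ as long as this is at most $b/2$. Then append $g_\ell:=b$. We have $\ell=O(\log\log n)$ and
$$2g_j\le g_{j+1}\le2(\sqrt\lambda\,g_j)^{1/\theta}.$$

A *$j$-bridge* of $u$ is a vertex of $N_1(u)\cap B$ with a $G_1$-neighbor in $\hat L_1(s_{j+1})$. A *route* from $u$ is a walk $(u,z,y,h)$ in $G_1$ with $z\in B$, $y\in\hat L_1(Q)$ and $h$ an anchor. Below, $C_0$ is a large constant.

**Algorithm 1** (Local de-anonymization)

*Preprocessing.* Generate $M:=\lceil\Lambda b\Delta\,n/Q^{2-\theta}\rceil$ anchors. Store each anchor $h$ in a search tree under every key $y\in N_1(h)\cap\hat L_1(Q)$.

*Query $v$.* Run the applicable case. Answer "unknown" if it does not match $v$.

1. **Case $v\in B$.** Make $\lceil(C_0/\tau^2)^m\log^2n\rceil$ independent attempts of the following kind.
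   - Put $u_0:=v$. For $j=0,\dots,m-2$, choose a uniform $j$-bridge $z_j$ of $u_j$ and any $u_{j+1}\in N_1(z_j)\cap\hat L_1(s_{j+1})$. Abandon the attempt if there is no bridge.
   - For every route $(u_{m-1},z,y,h)$, lift the walk $h,y,z,u_{m-1},z_{m-2},\dots,z_0,u_0$.
2. **Case $\hat x_1(v)>4b$.** Sample $\lceil\Lambda\rceil$ vertices $z\in N_1(v)\cap B$. Apply case 1 to each, and lift $zv$ if $z$ gets matched.
3. **Case $\hat x_1(v)<b/2$.**
   - Put $U_1:=N_1(v)$. For $1\le j<\ell$, let $U_{j+1}$ be the union of the sets $N_1(u)$ over all $u\in U_j$ with $\deg_1(u)\le\lambda\delta g_j$.
   - Let $U$ consist of $v$ and the vertices of $\bigcup_jU_j$ that are small in $G_1$. Apply case 1 to all of $U\cap B$.
   - As long as possible, pair an unmatched $u\in U$ with a vertex $u'$ that is small in $G_2$, provided that three matched vertices of $U$ are adjacent to $u$ in $G_1$ and to $u'$ in $G_2$.

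Preprocessing takes time $\tilde O(n/Q^{2-\theta})$. This includes Lemma 5, because $n/Q^{2-\theta}\ge n^{1/(5-\beta)}$. We analyze the three cases in three steps.

### 4.4 First Step: Base Vertices

Let $u\in L^+(s_j)\cap V_\cap$. Call $z\in L(b)$ *sound* for $u$ if $uz\in E_\cap$, the vertex $z$ has exactly one $G$-neighbor $y$ in $L^+(s_{j+1})$, and this neighbor satisfies $y\in L(s_{j+1})$ and $zy\in E_\cap$. We call $y$ the *head* of $z$. Every sound vertex is a $j$-bridge.

**Lemma 7** *Let $0\le j<m$ and $\nu_j:=\delta^2b^{1-\theta}s_js_{j+1}^{-\theta}$. W.o.p. every $u\in L^+(s_j)\cap V_1$ has $O(\nu_j)$ $j$-bridges. If $u\in V_\cap$, then $\Omega(\tau^2\nu_j)$ of them are sound.*

*Proof* The layer $L^+(s_{j+1})$ is disjoint from $L^+(b)\cup\{u\}$. So the edges from different $z\in L^+(b)\setminus\{u\}$ to $\{u\}\cup L^+(s_{j+1})$ are independent.

By (1), $u$ expects $O(\delta s_jb^{-\theta})$ $G$-neighbors in $L^+(b)$, and each $z$ expects $O(\delta bs_{j+1}^{-\theta})$ $G$-neighbors in $L^+(s_{j+1})$. Hence the number of $z$ adjacent in $G$ to both $u$ and $L^+(s_{j+1})$ has mean $O(\nu_j)$. These $z$ include all bridges.

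Since $s_{j+1}^\theta\ge\Lambda b$, we have $\delta bs_{j+1}^{-\theta}=o(1)$. Requiring a unique neighbor thus costs a factor $1-o(1)$, and by (1) the number of sound vertices has mean $\Omega(\tau^2\nu_j)$. Finally, $\tau^2\nu_j\ge b^{1-\theta}/(100\Lambda)\ge\Lambda^2/100$, so Lemma 1 applies to both counts. □

For $u\in L^+(s_{m-1})\cap V_\cap$, let $Y(u)$ be the set of heads of its sound vertices. Since $Q\le n^{1/2-\Omega(1)}$, by (2) each head belongs to $O(\log^2n)$ sound vertices. As $\tau^2\nu_{m-1}=\Omega(\Lambda^3Q^{1-\theta})$, we get
$$|Y(u)|\ge Q^{1-\theta}.\tag{3}$$
In $G_\cap$, every vertex of $L(Q)\cap V_\cap$ has w.o.p. at least $Q/b$ neighbors in $L(b)$, and these have degree at most $\Delta$. Hence every $Y\subseteq L(Q)\cap V_\cap$ satisfies
$$|N_{G_\cap}(Y)\cap L(b)|\ge|Y|\,Q/(b\Delta).\tag{4}$$

**Lemma 8** *W.o.p. there are $\tilde O(1)$ routes from every $u\in L^+(s_{m-1})\cap V_1$. If $u\in V_\cap$, one of them lies in $G_\cap$.*

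*Proof* Fix the graphs, and consider all walks $(u,z,y,h)$ in $G_1$ with $z,h\in B$ and $y\in\hat L_1(Q)$. There are at most $O(\nu_{m-1})\cdot\Delta\cdot4\delta Q=\tilde O(Q^{2-\theta})$ of them. By (2), only $O(\Delta\log^2n)$ end at any given $h$. So the number of routes is at most a sum of $M$ independent terms of size $\tilde O(1)$, with total mean $\tilde O(MQ^{2-\theta}/n)=\tilde O(1)$. Lemma 1 gives the first claim.

By (3) and (4), at least $Q^{2-\theta}/(b\Delta)$ vertices of $L(b)$ end such a walk in $G_\cap$. By Lemma 6, all anchors miss them with probability at most $e^{-\Lambda/2}$. □

The routes from $u$ are listed in time $\tilde O(Q)$ by reading the lists of $u$ and of its base neighbors and looking up each entry in the search tree. All vertices on a lifted walk have $x=O(Q)$, and Lemma 4 applies to every edge. So an attempt takes time $\tilde O(Q)$ and makes no error.

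Suppose that $v$ is identifiable. By Lemma 7, an attempt chooses only sound bridges with probability at least $(\tau^2/C_0)^m$. Its walk to $u_{m-1}$ then lies in $G_\cap$, and by Lemma 8 it matches $v$. Thus case 1 matches every identifiable base vertex w.o.p., in time $\Gamma Q$.

### 4.5 Second Step: Higher Degrees

Let $v$ be identifiable with $\hat x_1(v)>4b$. As in Lemma 4, a fraction $\Omega(\tau)$ of $N_1(v)\cap B$ is joined to $v$ in $G_\cap$. Since $\tau\Lambda\ge\log^2n$, w.o.p. one such vertex is sampled, and then $v$ is matched. For any $v$, case 2 makes no error and takes time $\Gamma\cdot(Q+\deg_1(v))$.

### 4.6 Third Step: Lower Degrees

We first bound the time of case 3. Put $\gamma_j:=\sqrt\lambda\,g_j$. Then $\lambda\delta g_j\le\gamma_j^4/\tau$, and $\gamma_j\le\gamma_{j+1}^\theta$ for $j<\ell-1$. Therefore
$$\prod_{j<\ell}\lambda\delta g_j\le\tau^{-\ell}(\sqrt\lambda\,b)^{4/(1-\theta)} .$$
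Since $|U_1|\le\Delta$, all the sets $U_j$ have size $\tilde O(\tau^{-\ell})$. The final loop only reads lists of length $\tilde O(1)$ and takes time polynomial in $\Lambda|U|$. After enlarging the constants in $\Gamma$, the total time is $\Gamma Q$.

The first wrong pair in the final loop would give two distinct vertices with three common neighbors in $G$, where all five vertices have $x\le32b$. The expected number of such subgraphs is at most $n^5(n^{-1+o(1)})^6=n^{-1+o(1)}$. So w.h.p. there is no error.

**Lemma 9** *W.h.p. case 3 fails for at most $\exp(-\Omega(\lambda))|V_\cap|$ identifiable vertices.*

*Proof* Before revealing any edges, partition $V_\cap$ into blocks of size between $\sqrt n$ and $3\sqrt n$. W.h.p. no vertex with $x_u\le2b$ has five $G$-neighbors in one block, since the expected number of violations is at most $n^{3/2}(n^{-1/2+o(1)})^5$.

Fix a block $X$ and put $A_j:=(L(g_j)\cap V_\cap)\setminus X$. These sets are disjoint, have size $n^{1-o(1)}$, and satisfy $|A_{j+1}|\le|A_j|$. Let $S_\ell:=A_\ell$. For $j<\ell$, let $S_j$ consist of the $u\in A_j$ that have degree at most $\lambda\delta g_j/2$ in $G-X$ and at least three $G_\cap$-neighbors in $S_{j+1}$.

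We claim that w.o.p. $|S_j|\ge|A_j|/2$ for all $j$. W.o.p. at most $4\delta g_j|A_j|$ edges of $G$ touch $A_j$. So the degree condition excludes a fraction at most $16/\lambda\le1/4$ of $A_j$.

Next fix $S\subseteq A_{j+1}$ with $|S|\ge|A_{j+1}|/2$. Each $u\in A_j$ expects $\Omega(\lambda g_jg_{j+1}^{-\theta})=\Omega(\sqrt\lambda)$ $G_\cap$-neighbors in $S$. For large $\lambda$, it has fewer than three with probability at most $2^{-12}$, independently of the other vertices. The probability that this happens to a quarter of $A_j$ for some $S$ is at most
$$2^{|A_{j+1}|}\cdot2^{|A_j|}\cdot2^{-3|A_j|}\le2^{-|A_j|}.$$
The claim follows by downward induction.

Every $u\in S_j$ with $j<\ell$ has $\deg_1(u)\le\lambda\delta g_j/2+4\le\lambda\delta g_j$. So if $u\in U_j$ during a query, its three neighbors in $S_{j+1}$ lie in $U_{j+1}$. All these vertices are small in both graphs, and case 1 matches $S_\ell\cap U_\ell$. By downward induction, all of $S_j\cap U_j$ gets matched. In particular, the query $v$ succeeds if $v$ has three $G_\cap$-neighbors in $S_1$.

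Call $v\in X$ *lost* if $|S_1|\ge|A_1|/2$ and $v$ has fewer than three such neighbors. The set $S_1$ does not depend on the edges at $X$. Given $S_1$, the vertices of $X$ are therefore lost independently, each with probability at most $q=\exp(-\Omega(\lambda))$.

If $q\ge n^{-1/4}$, then by Lemma 1 w.o.p. at most a fraction $2q$ of each block is lost. Otherwise, by Markov's inequality, at most $\sqrt q\,|V_\cap|$ vertices are lost in total with probability at least $1-n^{-1/8}$. □

Let $V^*$ be the set of identifiable vertices that are not lost. We cache the answers, so at most $n$ queries are executed. They involve $\Gamma n^{O(1)}=\exp(o(\log^2n))$ randomized steps, so the union bounds apply. This proves Theorem 1.

*Remark.* For $k=n$, our overhead is larger than that of [4]. Their bound remains available without seeds in their parameter range. Take for $Q$ a large constant power of $\Lambda$. Then preprocessing takes time $o(n)$ and $m=O(1)$. All vertices with $\hat x_1(v)\ge n^{1/4}$ can be found in time $O(n)$ and queried in total time $n^{1-\theta/4+o(1)}$. They include the $n^{1/10}$ heaviest identifiable vertices, whose order by degree equals their order by weight by Lemma 2. These are the seeds required in [4].

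## 5 Faster Queries with Adjacency Tests

We prove the upper bound of Theorem 3. All parameters are now constant, so $\Lambda=\Theta(\log^2n)$. Set $Q:=n/(\Lambda H)$, which lies between $n^\xi/\Lambda$ and $\tilde O(n^\xi)$. Generate only $M:=\lceil\Lambda^cQ\rceil$ anchors, for a large constant $c$. The only other change to Algorithm 1 is that routes get one more edge, which joins two vertices of $\hat L_1(Q)$.

### 5.1 Lifting the Additional Edge

Edge probabilities between $L^+(H)$ and $L^+(Q)$ are $\Theta(1/\Lambda)$, and $|L(H)|=\Omega(\Lambda^3)$. For $y\in\hat L_1(Q)$ and $y'\in\hat L_2(Q)$, consider the fraction of $\mathcal H$ that is adjacent to $y$ in $G_1$ and to $y'$ in $G_2$. By Lemma 1, applied to $L(H)\cap V_\cap$ and to $L^+(H)$, this fraction is w.o.p. $\Omega(1/\Lambda)$ if $y=y'$ and $O(1/\Lambda^2)$ otherwise. Testing $\lceil\Lambda^3\rceil$ random vertices of $\mathcal H$ distinguishes the two cases w.o.p.

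Given a matched $y^*\in\hat L_1(Q)$, we apply this test to all $y'\in N_2(y^*)\cap\hat L_2(Q)$. This takes time $\tilde O(Q)$, makes no error, and matches $y$ whenever $y\in L(Q)$ and $y^*y\in E_\cap$.

### 5.2 Finding a Route

Fix $u\in L^+(s_{m-1})\cap V_1$. Let $\mathcal A$ list the pairs $(z,y)$ with $z\in N_1(u)\cap B$ and $y\in N_1(z)\cap\hat L_1(Q)$. Let $\mathcal B$ list, with multiplicity, the pairs $(y^*,h)$ with $h$ an anchor and $y^*\in N_1(h)\cap\hat L_1(Q)$.

W.o.p. both lists have length $\tilde O(Q^{1-\theta})$. For $\mathcal A$ this follows from Lemma 7. For $\mathcal B$ it follows from Lemmas 1 and 6, because $\hat L_1(Q)$ has total degree $O(nQ^{-\theta})$.

An element of $\mathcal A\times\mathcal B$ is *linked* if $yy^*\in E_1$. It is *good* if $y\in L(Q)$ and $(u,z,y,y^*,h)$ is a walk in $G_\cap$. Put $Z:=Q^{4-2\theta}/n$. We have $\xi(4-2\theta)\ge1$. This is immediate for $\theta\le1/2$, and for $\theta\ge1/2$ it amounts to $(2\theta-1)(1-\theta)\ge0$. Hence $Z\ge\Lambda^{-4}$.

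**Lemma 10** *W.o.p. $\tilde O(Z)$ elements are linked. If $u\in V_\cap$, at least $Z$ elements are good.*

*Proof* Reveal the edges at $L^+(b)$ and their subsampling. They determine $Y(u)$ and the set $Y^+$ of vertices in $L^+(Q)$ that share a $G$-neighbor in $L^+(b)$ with $u$. By the proof of Lemma 7, w.o.p. $|Y^+|=\tilde O(Q^{1-\theta})$. The edges inside $L^+(Q)$ are still independent.

Each $y^*\in L^+(Q)$ expects $\tilde O(Q^{3-\theta}/n)=o(1)$ neighbors in $Y^+$, so w.o.p. it has $O(\log^2n)$. With (2), each $h\in B$ thus ends $\tilde O(1)$ walks $(u,z,y,y^*,h)$ of the relevant form. By (1), there are $\tilde O(Q^{1-\theta}\cdot Q^{1-\theta}\cdot Q)$ such walks in total. Lemmas 1 and 6 bound the number of linked elements by $\tilde O(MQ^{3-2\theta}/n+1)=\tilde O(Z)$.

For $u\in V_\cap$, use (3) to fix $\lceil Q^{1-\theta}\rceil$ vertices of $Y(u)$. Every other vertex of $L(Q)\cap V_\cap$ is $G_\cap$-adjacent to one of them independently with probability $\Omega(Q^{3-\theta}/n)$. So w.o.p. $\Omega(Q^{2-2\theta})$ vertices are. By (4), they have $\Omega(Q^{3-2\theta}/(b\Delta))$ $G_\cap$-neighbors in $L(b)$. Every anchor among these yields a good element. The expected number of such anchors is $\Omega(\Lambda^cZ/(b\Delta))$, and for large $c$ Lemma 1 completes the proof. □

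For identifiable $u$, a uniform element of $\mathcal A\times\mathcal B$ is linked with probability at least $Q^2/\tilde O(n)$. This is at least $1/\tilde O(Q)$, because $\xi\ge1/3$. A uniform linked element is good with probability at least $1/\tilde O(1)$.

We therefore test $\tilde O(Q)$ random elements and lift the walk of the first linked one. Repeating this $\tilde O(1)$ times matches $u$ w.o.p. in time $\tilde O(Q)$. This replaces Lemma 8, and the rest of Sect. 4 is unchanged.

## 6 Lower Bound

All model parameters are constant in this section. Since the labeling is uniform, we may take any $k$ fixed labels of $G_1$ as the targets, ignoring labels that do not exist.

### 6.1 A Stronger Oracle

Fix a threshold $Q\ge\log^{11}n$. Call $v$ *heavy* if $x_v>Q$, and *light* otherwise. We tell the algorithm $V_1$, $V_2$ and all degrees $\deg_i(v)$ in terms of true names. A vertex is *open in $G_i$* once its label there has been tied to its name. Heavy vertices are open from the start in the graphs that contain them. There are three operations.

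- *Open* a new label of $G_i$, which reveals its name.
- *Draw* a uniform $G_i$-neighbor of a vertex that is open in $G_i$. The neighbor becomes open in $G_i$.
- *Test* two vertices that are open in $G_i$ for adjacency. This is allowed only in Sect. 6.3.

An edge is *known* once it has been drawn or tested positively in either graph.

A list in random order is simulated by drawing until a new neighbor appears. The first $s$ entries of a list of length $d$ cost $\sum_{j<s}d/(d-j)\le s(1+\log d)$ draws in expectation. We open the targets first and the reported answers last. An algorithm with $T$ probes and tests is thus simulated with $O((T+k)\log n)$ expected operations, and each correct answer opens a target in $G_2$. We stop after $t:=\lfloor(T+k)\log^2n\rfloor$ operations, which affects the run with probability $o(1)$. We will always have $t=O(n/\log^9n)$. We also fix the random bits of the algorithm.

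The *kind* of an oriented edge of $G$ records which sets $V_i$ contain each endpoint, together with its two edge-subsampling coins. An instance is *typical* if the following hold.

- $|V_1|,|V_2|=\Omega(n)$.
- All vertices satisfy $\deg_G(v)\le x_v\log^2n$, and $\deg_i(v)$ is zero or at least $x_v/\log^3n$.
- Every kind of positive probability occurs on $\Omega(n)$ edges among the vertices $v>n/2$.

By Lemma 1, the instance is typical w.o.p. We also stop as soon as the conditional probability of being atypical exceeds $1/n$. This happens with probability at most $n\Pr[\text{atypical}]=o(1)$.

**Lemma 11** *Given any history before stopping, a pair $uz$ that is not a known edge is an edge of $G$ with probability $O(x_ux_z\log^4n/n)$.*

*Proof* The claim is trivial if $p_{uz}>1/2$, so assume $p_{uz}\le1/2$. Since all degrees are given, the history has the same likelihood under all instances consistent with it.

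Take a typical consistent instance that contains $uz$. Choose an edge $u'z'$ of the same kind with $u',z'>n/2$, whose endpoints are open in neither graph and lie outside $N_G(u)\cup N_G(z)$. These restrictions exclude $O((t+n^\alpha\log^2n)\log^2n)=o(n)$ edges, so $\Omega(n)$ choices remain.

Replace $uz$ and $u'z'$ by $uz'$ and $u'z$, keeping the coins. This preserves all degrees in $G$, $G_1$ and $G_2$, all known edges and all test results. The new instance is therefore consistent with the history. Since $p_{uz}p_{u'z'}=p_{uz'}p_{u'z}$, the ratio of the old to the new prior probability is
$$\frac{(1-p_{uz'})(1-p_{u'z})}{(1-p_{uz})(1-p_{u'z'})}\le4 .$$
Each new instance arises in at most $\deg_G(u)\deg_G(z)\le x_ux_z\log^4n$ ways. Double counting gives the claimed bound for typical instances. Atypical instances add at most $1/n$. □

An operation *hits* $z$ if it opens a new label that belongs to $z$, or if it draws $z$ along an edge that was not yet known. The name behind a new label is uniform among $\Omega(n)$ unopened vertices. For a draw from $u$, we divide the bound of Lemma 11 by $\deg_i(u)\ge x_u/\log^3n$. So, given the past, each operation hits $z$ with probability at most
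$$\pi_z:=x_z\log^8n/n .\tag{5}$$
Let $a_z$ be the number of hits on $z$. It is stochastically dominated by $\mathrm{Bin}(t,\pi_z)$.

### 6.2 Proof of Theorem 2

A *collision* is a hit on a light vertex that was hit before. A *return* is a draw in $G_2$ from a heavy vertex $h$ along an edge that became known through a hit on $h$.

**Lemma 12** *The number of light targets opened in $G_2$ is at most twice the number of collisions plus the number of returns.*

*Proof* Every light vertex that is ever open is first opened by a hit. If this hit is a draw from a light vertex, call that vertex its parent. This defines a forest in which the light targets are roots. A collision *spoils* the tree of the vertex that is hit and, for a draw, the tree of its source. So it spoils at most two trees.

Let $v$ be a light target that is opened in $G_2$ and whose tree $\mathcal T$ is never spoiled. Consider the first operation that opens a vertex $z\in\mathcal T$ in $G_2$. It is not the first hit on $z$: the root was first hit in $G_1$, and for any other vertex the parent would have been open in $G_2$ earlier. It is not a collision either. Hence it is a draw from some $h\notin\mathcal T$ along a known edge.

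Suppose that this edge became known through a draw from $h$ to $z$. That draw was a hit on $z$ and not a collision, so it was the first hit. Then $z\ne v$ and $h$ is the parent of $z$, contrary to $h\notin\mathcal T$.

So the edge became known through a draw from $z$ that hit $h$. If $h$ were light, this hit would put $h$ into $\mathcal T$ or spoil $\mathcal T$. Thus $h$ is heavy and the operation is a return. Different trees yield different returns. □

Summing over layers gives $\sum_{z\text{ light}}x_z^2=O(nQ^{1-\theta})$. By (5),
$$\mathbb E[\text{collisions}]\le\sum_{z\text{ light}}\mathbb E\binom{a_z}2\le t^2\sum_{z\text{ light}}\pi_z^2=O\Big(\frac{t^2Q^{1-\theta}\log^{16}n}n\Big).\tag{6}$$
W.o.p. $a_h\le2t\pi_h+\log^2n$ for all $h$, and we stop if this fails. A draw from a heavy vertex $h$ is a return with probability at most $a_h/\deg_2(h)$, where $a_h$ counts the hits so far. Since $\deg_2(h)\ge x_h/\log^3n$ and $x_h>Q$,
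$$\mathbb E[\text{returns}]\le\frac{2t^2\log^{11}n}n+\frac{t\log^5n}Q.\tag{7}$$

Put $Q:=(n/k)^{1/(3-\theta)}$, and suppose first that $Q\ge\log^{11}n$. Allow even $T=kQ/\log^{11}n$ probes, so that $t\le2kQ/\log^9n$. Since $kQ^{3-\theta}=n$, both (6) and (7) are $o(k)$. Heavy targets and stopped runs contribute $o(k)$ in expectation. The seeds have w.o.p. $x_v=\Omega(n^{(1-\varepsilon)\alpha})$, and the bound on $\varepsilon$ says that $(1-\varepsilon)\alpha>1/(3-\theta)$. So they are heavy and have already been revealed. Lemma 12 now proves the claim.

If $Q<\log^{11}n$, then $k>k':=\lfloor n/\log^{33}n\rfloor$, and the algorithm makes at most $n/\log^{34}n\le k'$ probes. The first case applies to any fixed $k'$ targets. Covering all targets by at most $2k/k'$ such sets completes the proof of Theorem 2. □

### 6.3 The Lower Bound of Theorem 3

Now $k=1$, tests are allowed, and $t\le n^\xi/\log^9n$.

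*Case $\xi=(\beta-2)/(\beta-1)=1-\alpha$.* Take $Q=\infty$, so that all vertices are light. Consider the first operation that makes some vertex $z$ open in both graphs. If it were a draw along a known edge, that edge would have become known in the other graph, and the source of the draw would already be open in both graphs. So the operation hits $z$ and is a collision. Since $\sum_zx_z^2=O(n^{2\alpha})$, a collision occurs with probability at most
$$t^2\sum_z\pi_z^2=O(t^2n^{2\alpha-2}\log^{16}n)=o(1).$$

*Case $\xi=1/3$.* Take $Q=n^{1/3}$. By Lemma 11, the probability that some test discovers a new edge between two light vertices is $O(tQ^2\log^4n/n)=o(1)$. We stop if this happens.

Count a test that discovers a new edge between a light vertex and a heavy vertex $h$ as a hit on $h$. Lemma 12 then remains valid: if the edge $hz$ in its proof became known through a test, then $h$ is heavy and the operation is a return.

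The bound (6) is unchanged and is $o(1)$. By Lemma 11, each operation now hits a heavy vertex $h$ with probability at most $Q\pi_h$. So (7) becomes
$$2t^2Q\log^{11}n/n+t\log^5n/Q=o(1).$$
In both cases the target is opened in $G_2$ with probability $o(1)$. □

## 7 Conclusion

The guarantee of [4] can be achieved one user at a time, without seeds and in sublinear time. For constant parameters and unsorted lists, $k$ users cost $k(n/k)^{1/(5-\beta)}$ probes up to polylogarithmic factors. Limiting an attacker to a vanishing fraction of the network therefore does not protect individual users in this model.

We have not determined the optimal cost for general $k$ with adjacency tests. Our lower bounds also do not cover the further information carried by positions in sorted lists. Finally, it is open whether the factor $\tau^{-O(\log\log n)}$ is necessary.
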